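# Gap-Optimal Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that compares alternatives by simulation can often choose among simulators with different costs and known bias bounds. Poiani, Metelli and Restelli bounded the cost of finding the best alternative in terms of the gaps between the true means. Their bound requires an assumption linking costs to biases, and it does not match their lower bound. We determine the optimal gap-dependent cost up to a universal constant, for arbitrary costs and bias bounds and at finite confidence. We first prove an explicit lower bound for every gap vector bounded by the noise scale. We then give an algorithm, Threshold And Lane Elimination (TALE), that attains it when supplied with a guess of the total cost. The algorithm is correct whatever the guess. Without a guess, TALE pays an additive two-arm term and a factor $1+\log\log K/\log(1/\delta)$, where $K$ is the number of arms and $\delta$ is the risk. Finally, we show that this factor is unavoidable with two fidelities, although it is known to be unnecessary with one.

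## 1 Introduction

In fixed-confidence *best-arm identification* (BAI) [4, 6], an agent samples $K$ distributions until it can name the one with the largest mean, with error probability at most $\delta$. When the samples come from a simulator, the agent can often lower their cost by coarsening the model or shortening the horizon. The resulting samples are biased. The *multi-fidelity* bandit model [8, 11] describes this trade-off with $M$ fidelities, where fidelity $m$ has cost $\lambda_m$ and bias at most $\xi_m$.

Poiani, Metelli and Restelli [11] introduced fixed-confidence BAI in this model. Their main result, Theorem 3, bounds the cost of their algorithm IISE by

$$\widetilde O\left(\sum_{i=2}^K\ \min_{m:\Delta_i>4\xi_m}\frac{\lambda_m\sigma^2}{(\Delta_i-4\xi_m)^2}\right),\tag{1}$$

where $\Delta_i$ are the gaps and $\sigma$ is the noise scale. The bound holds whatever the actual biases are, but it needs a growth condition on costs and bias bounds (their Assumption 1). Their lower bound has $2\xi_m$ in place of $4\xi_m$. They left open both this discrepancy and the need for the assumption.

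Later work gave finite-confidence bounds that use prior information on the two largest means [13], and an algorithm that is optimal on each fixed instance as $\delta\to0$ [12]. Neither determines the best guarantee at a given $\delta$. Even for a single fidelity, that question was settled only in 2026, with the proof of the gap-entropy conjecture [1, 14].

**Contributions.** We define an explicit complexity $\Phi$ of the gap vector (Section 2) and prove that it is a lower bound on the cost under worst-case biases (Section 3). We then present TALE, which shows that $\Phi$ is the optimal cost up to a universal constant (Section 4). The result needs no relation between costs and biases, loses no factor depending on $M$, and can improve on (1) by a factor of nearly $K$. Finally, we show that the price of not knowing the gaps is of order exactly $1+\log\log K/\log(1/\delta)$ (Section 5). Section 6 discusses earlier work, and the appendices contain the proofs.

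## 2 Setting

There are $K\ge2$ arms and $M\ge1$ fidelities. Pulling arm $i$ at fidelity $m$ costs $\lambda_m$ and returns an independent $\sigma^2$-subgaussian reward with mean $\mu_{i,m}$. The true mean of arm $i$ is $\mu_i:=\mu_{i,M}$, and $|\mu_{i,m}-\mu_i|\le\xi_m$. The agent knows $\sigma$, the costs $\lambda_1<\dots<\lambda_M$ and the bounds $\xi_1>\dots>\xi_M=0$. We choose the unit of cost so that $\lambda_1=1$.

In the analysis, $\mu_1>\mu_2\ge\dots\ge\mu_K$ and $\Delta_i:=\mu_1-\mu_i$. The agent does not know this order. An algorithm is *$\delta$-correct* if, on every model with a unique best arm, it stops and returns that arm with probability at least $1-\delta$. We write $c_i$ for the cost spent on arm $i$, and $c:=\sum_ic_i$.

Throughout, $0<\delta\le0.15$, $L:=\log(1/\delta)$ and $\operatorname{llog}h:=\log(e+\log_2h)$. The symbols $\lesssim$, $O$ and $\Theta$ hide universal constants only.

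The cost of confining a true mean to an interval of length $y>0$ is described by

$$g(y):=\min_{m:2\xi_m<y}\lambda_m\max\left\{1,\frac{\sigma^2}{(y-2\xi_m)^2}\right\}.$$

This function is nonincreasing and at least $1$. If the best arm is located to within $x\in(0,\Delta_2/2]$, it suffices to locate arm $i\ge2$ to within $\Delta_i-x$. We group the suboptimal arms by the cost of doing so:

$$k_i:=\lceil\log_2g(\Delta_i-x)\rceil,\qquad W_k:=2^k\,|\{i\ge2:k_i=k\}|,$$

$$W:=\sum_kW_k,\qquad \mathrm{Ent}:=\sum_{k:W_k>0}\frac{W_k}{W}\log\frac W{W_k}.$$

All four quantities depend on $x$.

**Definition 1** (Gap complexity). *We set*

$$\Phi_x:=\big(g(x)+W\big)L+W\,\mathrm{Ent},\qquad \Phi:=\inf_{0<x\le\Delta_2/2}\Phi_x,\qquad G:=g(\Delta_2/2).$$

The quantity $G$ is the cost scale of the problem restricted to the two best arms. For every admissible $x$, we have $g(\Delta_i-x)\le G\le g(x)$.

## 3 Cost Complexity Lower Bound

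Let $\mathcal G(\boldsymbol\Delta)$ be the set of Gaussian models with variance $\sigma^2$ and sorted gaps $\boldsymbol\Delta=(\Delta_2,\dots,\Delta_K)$, with any labelling of the arms and any admissible biases. A gap-dependent guarantee such as (1) is a bound over this set. Our first result limits every such guarantee (proof in Appendix A).

**Theorem 1.** *Fix any costs, any bias bounds and any gaps with $\Delta_K\le\sigma$. Every algorithm that is $\delta$-correct on Gaussian models satisfies*

$$\sup_{\nu\in\mathcal G(\boldsymbol\Delta)}\mathbb E_\nu[c]\ge\frac{\Phi}{60}.$$

The condition $\Delta_K\le\sigma$ is the normalization used in [1, 14]. It excludes the regime in which a single sample is already conclusive. Our upper bound does not need it.

**Remark 1** ($2\xi_m$ or $4\xi_m$). Each of the two arms in a comparison loses $2\xi_m$ at its own fidelity, and $x$ divides the gap between them. For $K=2$, we have $GL\le\Phi\le3GL$, so the $4\xi_m$ in (1) is correct. With many arms, it can pay to take $x$ small. The best arm then uses an expensive fidelity, and the other arms face a margin close to $\Delta_i-2\xi_m$.

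## 4 Threshold And Lane Elimination

The optimal single-fidelity algorithms [1, 14] estimate means to within a small constant fraction of the gaps. This is not affordable here, because $g(y/2)/g(y)$ can be arbitrarily large. TALE therefore separates two tasks. A *threshold process* maintains a lower confidence bound $\theta$ on $\mu_1$, and two *lanes* test arms against $\theta$, one arm at a time.

### 4.1 The Algorithm

**Probes.** For an integer *level* $k\ge0$, let

$$r_k:=\min_{m:\lambda_m\le2^k}\left(2\xi_m+\sigma\sqrt{\lambda_m/2^k}\right).$$

For $\eta\in(0,1)$, the call $\mathrm{Probe}(i,k,\eta)$ takes $\lceil8\cdot2^k\lambda_m^{-1}\log(2/\eta)\rceil$ fresh samples of arm $i$ at a minimizing fidelity $m$. It returns the open interval of length $r_k$ centred at their average. We say that it *misses* if this interval does not contain $\mu_i$.

The call $\mathrm{Spend}(i,b,\eta)$ runs this probe at the highest level with $10\cdot2^k\log(2/\eta)\le b$. If there is no such level, it returns $\mathbb R$ at no cost. The subgaussian tail bound and the definitions give four properties.

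- **(P1)** Given the past, a probe misses with probability at most $\eta$.
- **(P2)** Its cost is between $8\cdot2^k\log(2/\eta)$ and $10\cdot2^k\log(2/\eta)$. In particular, it is at least $2^k$.
- **(P3)** If $2^k\ge g(y)$, then $r_k\le y$.
- **(P4)** Spend costs at most $b$. Its interval has length at most $y$ if $b\ge20g(y)\log(2/\eta)$.

**The guess.** TALE has a parameter $B=2^{k_0}$, with $k_0\ge0$ an integer, which is a guess of the total cost. The default is $B=1$. Put

$$\pi_k:=\frac1{5(1+|k-k_0|)^2},\qquad\text{so that}\qquad\sum_k\pi_k\le\frac12.$$

**Screening.** The following routine proposes a candidate for the best arm, without certifying it.

> **Algorithm 1: $\mathrm{Screen}(b)$.** Set $U_i\leftarrow+\infty$ for every arm, and repeat:
>
> 1. Choose an arm $i$ with the largest $U_i$. Let $k$ be the number of earlier probes of $i$ in this call.
> 2. If this is the $j$-th request at level $k$ in this call, request $\mathrm{Probe}\big(i,k,\tfrac1{16}\min\{1,j2^k/b\}\big)$.
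> 3. If the total cost of all requests now exceeds $b$, do not execute the last one. Return an arm whose requests, including the last one, have the largest total cost.
> 4. Otherwise, execute the probe and set $U_i$ to its upper endpoint.

**The threshold.** The threshold process uses a table of intervals

$$(l_{i,t},u_{i,t}):=\mathrm{Spend}(i,2^t,\delta\pi_t/4).$$

Each entry is computed only when first needed, and is then stored. With $\hat\imath_t$ the candidate of phase $t$, define the nested sets

$$A_t:=\{i:\ u_{i,s}>l_{\hat\imath_s,s}\text{ for all }0\le s\le t\},$$

so that $A_t=[K]$ for $t<0$. Let $\kappa:=\lceil\log_2K\rceil$.

> **Algorithm 2: threshold process.** Set $\theta\leftarrow-\infty$ and $J\leftarrow0$. In phase $t=0,1,\dots$:
>
> 1. Set $\hat\imath_t\leftarrow\mathrm{Screen}(2^t)$ and $\theta\leftarrow\max\{\theta,l_{\hat\imath_t,t}\}$.
> 2. Compute $A_{t-\kappa}$. If it has at most one element, stop TALE and return that element (any arm if the set is empty).
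> 3. Draw two distinct arms uniformly from $A_{t-\kappa}$, and check whether they belong to $A_t$. If either does not, raise an *alarm*: set $J\leftarrow J+1$, and replace $\theta$ by the maximum of $\theta$ and the lower endpoint of $\mathrm{Spend}(\hat\imath_t,2^t,\delta/(4J^2))$.

Step 1 divides its risk among all phases. Step 3 divides its risk only among the phases with an alarm, and there are $O(\log^2K)$ of these in expectation.

**The lanes.** Each lane learns from its earlier arms how to divide the risk among levels.

> **Algorithm 3: a lane.** Repeat:
>
> 1. Take an arm $i$ that neither lane has taken.
> 2. Let $n_k$ be the number of level-$k$ probes this lane has completed, and let $Z:=\sum_kn_k2^k$. With $p_{-1}:=0$ and $0/0:=0$, fix for this arm
> $$p_k:=\frac12\left(p_{k-1}+\pi_k+\frac{n_k2^k}{2Z}\right),\qquad k\ge0.$$
> 3. For $k=0,1,\dots$, run $\mathrm{Probe}(i,k,\delta p_k/4)$. As soon as a probe returns an upper endpoint that is at most the current $\theta$, discard $i$ and go to step 4.
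> 4. If $K-1$ arms have been discarded in total, stop TALE and return the remaining arm.

TALE runs the threshold process and two lanes at equal spending rates. Formally, they share a clock, on which a probe lasts as long as its cost. The pulls of a probe are made when it finishes, and simultaneous events are handled in a fixed order. At most $3v$ has been spent by clock time $v$.

### 4.2 Cost Complexity Upper Bound

Let $\ell_B(h):=\log(e+|\log_2(h/B)|)$, so that $\ell_1=\operatorname{llog}$ on $[1,\infty)$. Our main result is the following (proof in Appendix B).

**Theorem 2.** *For all costs, bias bounds and guesses $B$, TALE is $\delta$-correct. On every subgaussian model, and for every $x\in(0,\Delta_2/2]$,*

$$\mathbb E[c]\lesssim\Phi_x+G\,\ell_B(G)+g(x)\min\big\{\operatorname{llog}K,\ \ell_B(g(x))\big\}.\tag{2}$$

*In particular, with the default $B=1$,*

$$\mathbb E[c]\lesssim\left(1+\frac{\operatorname{llog}K}{\log(1/\delta)}\right)\Phi+G\operatorname{llog}G.\tag{3}$$

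Together with Theorem 1, this identifies the best possible gap-dependent guarantee.

**Corollary 1.** *For all costs, bias bounds and gaps with $\Delta_K\le\sigma$,*

$$\inf_{\delta\text{-correct algorithms}}\ \sup_{\nu\in\mathcal G(\boldsymbol\Delta)}\mathbb E_\nu[c]=\Theta(\Phi).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, choose $x$ with $\Phi_x\le2\Phi$, and let $B:=2^{\lceil\log_2\Phi_x\rceil}$. Then $G\le g(x)\le B$, and $h\ell_B(h)\lesssim B$ for all $h\le B$. Hence the right side of (2) is $O(\Phi)$. ∎

### 4.3 Comparison with Earlier Guarantees

**IISE.** Let $H:=\sum_{i\ge2}g(\Delta_i/2)$. This is four times the sum in (1), except that $g$ charges at least one pull per arm. Taking $x=\Delta_2/2$ gives $g(x)=G\le H$, $W\le2H$ and $\mathrm{Ent}\le\log K$. So (2) with $B=1$ yields

$$\mathbb E[c]\lesssim H\log(K/\delta)+G\operatorname{llog}G,$$

without Assumption 1 of [11]. The bound in [11] holds with high probability rather than in expectation. To obtain that form, run $n=\lceil\log_2(2/\delta)\rceil$ independent copies of TALE at equal rates, each with risk $\delta/(2n)$, and return the first answer. By Markov's inequality, this costs only a logarithmic factor.

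Other choices of $x$ can be much better. Take $\sigma=1$, $\lambda=(1,K)$, $\xi=(1/4,0)$, and all gaps equal to $3/4$. Assumption 1 holds, and (1) is of order $K^2$. With $x=1/8$, Theorem 2 gives $O(K(L+\operatorname{llog}K))$.

**One fidelity.** For $M=1$, $\sigma=1$ and $\Delta_K\le1$, the choice $x=\Delta_2/2$ gives $\Delta_i^{-2}\le g(\Delta_i-x)\le4\Delta_i^{-2}$. Thus (2) with $B=1$ recovers the gap-entropy upper bound of [1, 14].

**Vanishing risk.** On Gaussian models, MF-GRAD [12] attains the optimal value of $\limsup_{\delta\to0}\mathbb E[c]/L$. Run it alongside TALE, each with risk $\delta/2$, at spending rates in the ratio $1:\varepsilon$. The combination is within a factor $1+\varepsilon$ of that limit. It also satisfies (2) at every $\delta$, with an extra factor $1+1/\varepsilon$.

## 5 The Price of Unknown Gaps

Bound (3) exceeds $\Phi$ in two ways. The additive term $G\operatorname{llog}G$ cannot be removed even for two arms and one fidelity [5]. For $M=1$, it is the only price of not knowing the gaps [1, 14]. We now show that a second fidelity also makes the multiplicative factor necessary.

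Define

$$\rho(K,\delta):=\sup_{M,\lambda,\xi}\ \inf_{\delta\text{-correct algorithms}}\ \sup_\nu\ \frac{\mathbb E_\nu[c]}{\Phi+G\operatorname{llog}G},$$

where $\nu$ ranges over $K$-armed Gaussian models with $0<\Delta_2\le\Delta_K\le\sigma=1$. The next result determines this ratio (proof in Appendix C).

**Theorem 3.** *For all $K\ge2$ and $\delta\le0.15$,*

$$\rho(K,\delta)=\Theta\left(1+\frac{\operatorname{llog}K}{\log(1/\delta)}\right).$$

*The lower bound uses at most two fidelities, and models whose suboptimal arms are all identical.*

In the hard models, the best arm is easy to find and the entropy is zero. The extra cost comes from deciding whether the best mean is high enough for cheap samples to rule out the other arms. This decision can involve a margin far smaller than $\Delta_2$, so the two-arm term does not cover it.

## 6 Related Works

**Best-Arm Identification.** Chen and Li [2] introduced gap entropy, and Chen, Li and Qiao [3] proved nearly matching bounds. Aronow, Kallus and Lopatto [1] and Yao, Zhao and Zhou [14] then obtained tight bounds for one fidelity.

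Our lower bound uses their method of counting scales under a common reference model, obtained by changing two suboptimal arms. Lemma 1 and Step 3 of Appendix A adapt that method. What we add is the choice of biases, and a shift of the best arm calibrated to the algorithm's own worst-case cost.

Several components of TALE also have precedents. Risk proportional to sampling effort, and subsampling to detect that many arms can be removed, appear in [3]. Optimistic selection is used in [7]. Testing against a threshold, with one weight per scale, appears in the instance-specific algorithm of [1], where the threshold and the weights are supplied in advance. TALE learns both. Its lanes follow the idea of sequential probability assignment from universal coding [10].

**Multiple Fidelities.** Kandasamy et al. [8] studied regret in the multi-fidelity bandit, and [11] introduced the problem considered here. Wang et al. [13] gave finite-confidence bounds for algorithms that receive an upper bound on $\mu_1$ and a lower bound on $\mu_2$.

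Poiani et al. [12] removed the extra assumptions of both papers in the limit $\delta\to0$. They also showed that the earlier lower bound can be arbitrarily loose with two arms. Their complexity depends on all the means $\mu_{i,m}$ and has the exact asymptotic constant. Ours takes the worst case over the biases, as (1) does, and is tight uniformly in $K$, $M$ and $\delta$. The entropy term and the effect in Theorem 3 are both invisible in their limit.

## 7 Conclusions and Discussion

We have determined the optimal gap-dependent cost of multi-fidelity BAI, and the worst-case price of adapting to unknown gaps, both up to universal constants. This answers the two questions from [11] recalled in the introduction. No assumption linking costs and biases is needed, and the choice between $2\xi_m$ and $4\xi_m$ is replaced by an optimization over the precision of the best arm.

We have not optimized the constants or evaluated TALE numerically. Our results do not characterize the finite-confidence cost of an individual model with favourable biases. They also do not cover the variant in [11, Section 5] in which only differences of biases are bounded.

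## Appendix A: Proof of Theorem 1

### A.1 Tools

Let $T_{i,m}$ be the number of pulls of arm $i$ at fidelity $m$, and let $\mathrm{kl}$ be the binary relative entropy. We use the change-of-measure inequality of [9, Lemma 1]. Let $\nu,\nu'$ be Gaussian models, and suppose that the algorithm stops almost surely under $\nu$. Let $F$ be an event on which the algorithm stops, determined by the history at that time. Then

$$\mathrm{kl}\big(\mathbb P_\nu(F),\mathbb P_{\nu'}(F)\big)\le D(\nu,\nu'):=\sum_{i,m}\mathbb E_\nu[T_{i,m}]\frac{(\mu_{i,m}-\mu'_{i,m})^2}{2\sigma^2}.\tag{4}$$

Stopping under $\nu'$ is not required: apply the inequality at a finite horizon and use the lower semicontinuity of $\mathrm{kl}$. We also use the standard bounds

$$\mathrm{kl}(p,q)\ge p\log\frac1q-\log2,\qquad \mathrm{kl}(p,q)\ge2(p-q)^2,\qquad \mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}\ge\frac L2.$$

**Ties.** Suppose that arms $1$ and $i$ are tied for the best true mean in a Gaussian model. Then a $\delta$-correct algorithm returns arm $1$ with probability at most $\delta$. To see this, add $\varepsilon>0$ to all means of arm $i$. The probability of returning arm $1$ within $n$ pulls is then at most $\delta$, and it is continuous in $\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$.

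**Lemma 1.** *Fix an algorithm and a nonnegative function $Y$ of its final history. Let $u\ge1$, and let $h_1,\dots,h_n>0$ have distinct values of $\lceil\log_2h_s\rceil$. Let $\nu^0,\dots,\nu^n$ be Gaussian models. Suppose that, for each $s\ge1$, the algorithm stops almost surely under $\nu^s$ and*

$$D(\nu^s,\nu^0)\le\frac{3u}2,\qquad\mathbb E_{\nu^s}[Y]\le uh_s,\qquad\mathbb P_{\nu^s}(Y\le h_s/10)\le\frac58.$$

*Then $n\le e^{11u}$.*

*Proof.* Let $F_s$ be the event that the algorithm stops with $h_s/10<Y\le8uh_s$. By Markov's inequality, $\mathbb P_{\nu^s}(F_s)\ge1/4$. By (4), $\mathbb P_{\nu^0}(F_s)\ge e^{-6u}/16$. Any outcome belongs to at most $\log_2(80u)+2\le9u$ of these events. Therefore $n\le144ue^{6u}\le e^{11u}$. ∎

### A.2 The Proof

Let $T$ be the supremum in the theorem, which we may assume is finite. Relabel the arms uniformly at random before running the algorithm. The resulting algorithm is symmetric under relabelling, is $\delta$-correct, and has expected cost at most $T$ on $\mathcal G(\boldsymbol\Delta)$.

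For $d\ge0$, let $\mathsf P_d$ be the Gaussian arm whose mean at fidelity $m$ is $\xi_m+(d-2\xi_m)_+$. Its true mean is $d$, and its bias is $\max\{\xi_m-d,-\xi_m\}\in[-\xi_m,\xi_m]$. Let $\mathsf N_d$ be the arm with the opposite means.

For $0<d\le\sigma$,

$$\frac1{g(d)}=\max_m\frac{(d-2\xi_m)_+^2}{\lambda_m\sigma^2}.$$

So $g$ is continuous on $(0,\sigma]$ and tends to infinity at $0$. The same identity gives the following fact.

> $(*)$ Let $0\le d'\le d\le\sigma$ with $d>0$. Changing arm $i$ from $\mathsf N_d$ to $\mathsf N_{d'}$, or from $\mathsf P_d$ to $\mathsf P_{d'}$, contributes at most $\mathbb E[c_i]/(2g(d))$ to $D$.

For $x\in(0,\Delta_2/2]$, put $d_i:=\Delta_i-x$ and

$$\nu_x:=(\mathsf P_x,\mathsf N_{d_2},\dots,\mathsf N_{d_K})\in\mathcal G(\boldsymbol\Delta).$$

Under $\nu_x$, define $a_1:=\mathbb E[c_1]/g(x)$ and $a_i:=\mathbb E[c_i]/g(d_i)$ for $i\ge2$. Let $\nu_{x,i}$ be obtained from $\nu_x$ by changing arm $1$ to $\mathsf P_0$ and arm $i$ to $\mathsf N_0$. These two arms are then tied for best.

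**Step 1: choice of $x$.** Apply (4) to $\nu_x$, $\nu_{x,i}$ and the event that arm $1$ is returned. By $(*)$,

$$a_1+a_i\ge L\qquad(i\ge2).$$

Taking $x=\Delta_2/2$ and $i=2$ gives $T\ge GL$. By continuity, there is therefore an $x\le\Delta_2/2$ with $g(x)=10T/L$. Fix this $x$. Then $a_1\le L/10$, so $a_i\ge0.9L>1$ for all $i\ge2$. Since $\sum_{i\ge2}g(d_i)a_i\le T$ and $2^{k_i}\le2g(d_i)$, we get

$$g(x)L=10T,\qquad WL\le3T.\tag{5}$$

**Step 2: small costs are unlikely.** Fix $i\ge2$. Halt the algorithm, without an answer, just before any pull that would make $c_i$ exceed $g(d_i)/10$. For this truncated algorithm, $D(\nu_x,\nu_{x,i})\le L/20+1/20$. By (4),

$$\mathbb P_{\nu_x}\big(\text{return }1,\ c_i\le g(d_i)/10\big)\le\frac{L/20+1/20+\log2}L\le0.45.$$

Hence the original algorithm satisfies $\mathbb P_{\nu_x}(c_i\le g(d_i)/10)\le0.45+\delta\le5/8$.

**Step 3: the entropy.** For each $k$ with $W_k>0$, let $b_k:=\min\{a_i:i\ge2,\ k_i=k\}$. Fix $u\ge0.9L$. Let $I$ contain one minimizing arm from each class with $b_k\le u$. We claim that $|I|\le e^{11u}$.

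If $I$ is nonempty, let $j\in I$ have the largest gap. For $i\in I$, let $\nu^{(i)}$ be $\nu_x$ with labels $i$ and $j$ exchanged. The model $\nu^{(i)}$ is turned into $\nu_{x,j}$ by the following changes:

- $\mathsf P_x\to\mathsf P_0$ at label $1$;
- $\mathsf N_{d_i}\to\mathsf N_0$ at label $j$;
- if $i\ne j$, $\mathsf N_{d_j}\to\mathsf N_{d_i}$ at label $i$.

By symmetry and $(*)$,

$$D(\nu^{(i)},\nu_{x,j})\le\frac{a_1+a_i+a_j}2\le\frac{3u}2.$$

Also, $c_j$ has the same law under $\nu^{(i)}$ as $c_i$ has under $\nu_x$. The claim now follows from Step 2 and Lemma 1, with $Y=c_j$ and $h_i=g(d_i)$.

Thus the $s$-th smallest $b_k$ is at least $(\log s)/11$. Since every $b_k\ge1$,

$$\sum_ke^{-23b_k}\le e^{-1}\sum_{s\ge1}s^{-2}\le1.$$

Gibbs' inequality gives

$$W\,\mathrm{Ent}\le23\sum_kW_kb_k\le46\sum_{i\ge2}g(d_i)a_i\le46T.$$

Together with (5), this shows that $\Phi\le\Phi_x\le59T$. ∎

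## Appendix B: Proof of Theorem 2

Fix $x\in(0,\Delta_2/2]$ and write $\ell=\ell_B$. The definitions give

$$\log(1/\pi_k)\lesssim\ell(2^k),\qquad\ell(h')\le\ell(h)+\log\big(1+|\log_2(h'/h)|\big).\tag{6}$$

### B.1 Correctness

The weights of an arm are fixed before its lane probes begin. Summing their recursion gives

$$\sum_kp_k\le\sum_k\left(\pi_k+\frac{n_k2^k}{2Z}\right)\le1.$$

By (P1), we have three bounds.

- Some lane probe of arm $1$ misses with probability at most $\delta/4$.
- Some table entry $(1,t)$ or $(\hat\imath_t,t)$ misses with probability at most $2\sum_t\delta\pi_t/4\le\delta/4$. Here we use that the candidates are independent of the table.
- Some alarm probe misses with probability at most $\sum_{J\ge1}\delta/(4J^2)\le\delta/2$.

Outside these events, $\theta<\mu_1$ at all times, no lane discards arm $1$, and $1\in A_t$ for all $t$. Either stopping rule then returns arm $1$. Almost sure stopping follows from Section B.5.

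### B.2 An Entropy Estimate

**Lemma 2.** *Let $z>0$, and let $N_k$, $k\ge0$, be nonnegative integer random variables with $\mathbb E[N_k]\le\sum_{i\ge2}\min\{1,4^{k_i-k}\}$. Then*

$$\mathbb E\sum_k\sum_{j=1}^{N_k}2^k\log\left(e+\frac z{j2^k}\right)\le14W\left(\mathrm{Ent}+\log\left(e+\frac zW\right)\right).$$

*Proof.* Let $\psi(v):=v\log(e+z/v)$, with $\psi(0):=0$. This function is continuous, concave, nondecreasing and subadditive. For $1\le j\le N_k$,

$$\log\left(e+\frac z{j2^k}\right)\le\log\left(e+\frac z{N_k2^k}\right)+\log\frac{N_k}j.$$

Since $\sum_{j\le n}\log(n/j)\le n$, the inner sum is at most $2\psi(N_k2^k)$.

The hypothesis gives $\mathbb E[N_k2^k]\le\sum_sW_s2^{-|k-s|}$. Moreover, $\psi(2^{-d}v)\le2^{-d}(1+d)\psi(v)$ for $d\ge0$, and $\sum_{d\in\mathbb Z}2^{-|d|}(1+|d|)=7$. By Jensen's inequality and subadditivity, the expectation is at most $14\sum_s\psi(W_s)$. Finally,

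$$\psi(W_s)\le W_s\log(W/W_s)+W_s\log(e+z/W).\qquad∎$$

### B.3 Screening

**Lemma 3.** *There is a universal $C_1$ such that, if $b\ge C_1W(1+\mathrm{Ent})$, then $\mathrm{Screen}(b)$ returns arm $1$ with probability at least $7/8$.*

*Proof.* Suppose that $e_k$ probes are executed at level $k$. By (P2), $\sum_ke_k2^k\le b$. Arm $1$ is probed at most once per level, so the risks of its executed probes sum to at most $\sum_ke_k2^k/(16b)\le1/16$. Each risk is chosen before the probe is made. Hence some probe of arm $1$ misses with probability at most $1/16$.

Call a request *clean* if no earlier probe of arm $1$ has missed. At a clean request, $U_1>\mu_1$, so the selected arm has $U_i>\mu_1$. By (P3), a probe of $i\ne1$ at a level $k\ge k_i$ either misses or has upper endpoint below $\mu_1-x$. A clean request for $i$ at a level $k>k_i$ therefore requires misses at all levels $k_i,\dots,k-1$. This has probability at most $16^{k_i-k}$.

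So the numbers $N_k$ of clean level-$k$ requests for suboptimal arms satisfy the hypothesis of Lemma 2. The $j$-th such request costs at most

$$10\cdot2^k\log\left(32\max\left\{1,\frac b{j2^k}\right\}\right)\le50\cdot2^k\log\left(e+\frac b{j2^k}\right).$$

The expected total cost of these requests is thus at most $700W(\mathrm{Ent}+\log(e+b/W))$. This is at most $b/32$ when $C_1$ is large enough. By Markov's inequality, their cost is below $b/2$ with probability at least $15/16$.

With probability at least $7/8$, then, all requests are clean and those for suboptimal arms cost less than $b/2$. The total requested cost exceeds $b$, so arm $1$ is returned. ∎

### B.4 The Threshold

The threshold process does not use the lanes' data. We analyse it as if the lanes never stopped it, and we regard the whole table as drawn in advance. Let $S$ be the first clock time at which either $\theta\ge\mu_1-x$ or the process stops in step 2.

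**Lemma 4.** $\ \mathbb E[S]\lesssim\Phi_x+G\ell(G)+g(x)\min\{\operatorname{llog}K,\ell(g(x))\}$.

*Proof.* **Cost of a phase.** Deciding whether one arm belongs to $A_s$ costs at most $2^{s+1}$. In phase $t$, step 1 costs at most $2\cdot2^t$, step 2 at most $K2^{t-\kappa+1}\le2\cdot2^t$, and step 3 at most $5\cdot2^t$. Phase $t$ therefore ends by clock time $18\cdot2^t$.

Call a phase *successful* if it stops the process or ends with $\theta\ge\mu_1-x$. Let $t^*$ be an index such that the event $\{t^*\le t\}$ is determined before phase $t$. Suppose that each executed phase $t\ge t^*$ is successful with conditional probability at least $3/4$. Then

$$\mathbb E[S]\le18\,\mathbb E[2^{t^*}]\sum_{j\ge0}2^j4^{-j}=36\,\mathbb E[2^{t^*}].\tag{7}$$

We give two choices of $t^*$, one for each term of the minimum. By (6), there is a universal $C_2\ge C_1$ such that, for all $h\ge1$,

$$2^t\ge C_2h\big(L+\ell(h)\big)\quad\Longrightarrow\quad2^t\ge20h\log\frac8{\delta\pi_t}.\tag{8}$$

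Indeed, with $y=2^t/h$, the logarithm on the right is $O(L+\ell(h)+\log(1+\log_2y))$.

**First choice.** Let $t^*$ be the first $t$ with $2^t\ge C_2(\Phi_x+g(x)\ell(g(x)))$. For $t\ge t^*$, Lemma 3 applies. By (8) and (P4), the table entries of phase $t$ have length at most $x$. With probability at least $7/8-\delta/4\ge3/4$, the candidate is arm $1$ and its entry does not miss. Step 1 then gives $\theta\ge\mu_1-x$. By (7),

$$\mathbb E[S]\lesssim\Phi_x+g(x)\ell(g(x)).$$

**Counting alarms.** Condition on the table and on the outcomes of all calls to Screen. The sizes $\alpha_t:=|A_t|$ are then fixed and nonincreasing. If phase $t$ reaches step 3, then $\alpha_{t-\kappa}\ge2$, and an alarm has probability at most

$$2\left(1-\frac{\alpha_t}{\alpha_{t-\kappa}}\right)\le4\log\frac{\max\{\alpha_{t-\kappa},1\}}{\max\{\alpha_t,1\}}.$$

The right side is nonnegative for every $t$, and it telescopes along each residue class modulo $\kappa$. The total number $J_\infty$ of alarms thus satisfies $\mathbb E[J_\infty]\le4\kappa\log K$. By Jensen's inequality,

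$$\mathbb E\log(1+J_\infty)\lesssim\operatorname{llog}K.\tag{9}$$

**Second choice.** Let $J_t$ be the number of alarms before phase $t$, kept constant after the process stops. Let $t^*$ be the first $t$ such that

$$2^t\ge C_2\big(\Phi_x+G\ell(G)\big)\qquad\text{and}\qquad2^t\ge20g(x)\log\frac{8(J_t+1)^2}\delta.\tag{10}$$

Both conditions persist, because $J_{t+1}\le J_t+1$ and so the last logarithm at most doubles in one phase. From $J_t\le J_\infty$ and (9),

$$\mathbb E[2^{t^*}]\lesssim\Phi_x+G\ell(G)+g(x)\operatorname{llog}K.$$

Consider a phase $t\ge t^*$. Condition on the earlier phases and on all table entries with index less than $t$. This determines $A_{t-\kappa}$. If that set has at most one element, the phase is successful.

Otherwise, at least one of the two drawn arms is suboptimal. Let $i$ be the first such arm, which is chosen independently of the table entries of phase $t$. With probability at least $7/8-3\delta/4\ge3/4$, all of the following hold:

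- $\hat\imath_t=1$;
- the entries $(1,t)$ and $(i,t)$ do not miss;
- the alarm probe, if it is made, does not miss.

Since $GL\le\Phi_x$, the first condition in (10), together with (8) and (P4), shows that both entries have length at most $\Delta_2/2$. Therefore

$$u_{i,t}<\mu_i+\Delta_2/2\le\mu_1-\Delta_2/2<l_{1,t}.$$

So $i\notin A_t$, and an alarm is raised. By the second condition in (10), the alarm interval has length at most $x$. Hence $\theta\ge\mu_1-x$, and (7) completes the proof. ∎

### B.5 The Lanes

Let $V$ be the clock time at which TALE stops, so that $c\le3V$. Fix an integer $n\ge1$ and put $V_n:=\min\{V,n\}$.

Consider the lane probes of suboptimal arms that start before time $V_n$. Call a probe of arm $i$ *regular* if its level is at most $k_i$, and *excess* otherwise. Let $R$ and $X$ be the total costs of the regular and excess probes, counting unfinished probes in full. Both are bounded random variables, since all these levels are at most $1+\log_2n$ and $p_k\ge\pi_k/2$.

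Both lanes are busy until time $V$. Indeed, if a lane discards an arm and no new arm is available, then $K-1$ arms have been discarded. At least one lane never holds arm $1$, so

$$V_n\le R+X.\tag{11}$$

**Excess probes.** We have $p_{k+1}\ge p_k/2$, and every lane probe has risk at most $1/8$. By (P2), a probe costs at most $\frac{10}8\cdot2\cdot\frac54\le4$ times the preceding probe of the same arm.

The predecessor of an excess probe has level at least $k_i$, finishes before $V$, and does not discard the arm. Suppose that it finishes after $S$. At that time $\theta\ge\mu_1-x=\mu_i+(\Delta_i-x)$, so by (P3) it must have missed.

The lane probes that finish by time $S$ cost at most $2S$ in total. Whether a probe starts, and what it costs, are determined before its samples are drawn. The probes under consideration that miss therefore have expected total cost at most $\mathbb E[R+X]/8$. It follows that $\mathbb E[X]\le8\,\mathbb E[S]+\mathbb E[R+X]/2$, that is,

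$$\mathbb E[X]\le16\,\mathbb E[S]+\mathbb E[R].\tag{12}$$

**Regular probes.** Fix a lane, and let $N_k$ be its number of regular probes at level $k$. On every sample path, $N_k\le\bar N_k:=|\{i\ge2:k_i\ge k\}|$, and $\sum_k\bar N_k2^k\le2W$.

The first regular probe at level $k$ has $p_k\ge\pi_k/2$, so it costs $O(2^k(L+\ell(2^k)))$. Only levels with $2^k\le2G$ occur. By (6),

$$\sum_{k:\,2^k\le2G}2^k\ell(2^k)\lesssim G\ell(G).$$

For $j\ge2$, consider the $j$-th regular probe at level $k$. When its arm entered the lane, we had $n_k\ge j-1$, and $Z\le V_n$ by (P2). Thus $p_k\ge(j-1)2^k/(4V_n)$, and the probe costs

$$O\left(2^kL+2^k\log\left(e+\frac{V_n}{(j-1)2^k}\right)\right).$$

Apply Lemma 2 on each sample path, with the deterministic counts $\bar N_k$ and $z=V_n$. Summing over the two lanes gives

$$R\lesssim\Phi_x+G\ell(G)+W\log(e+V_n/W).\tag{13}$$

**Conclusion.** By (11)–(13) and Jensen's inequality, there is a universal $C$ such that

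$$\mathbb E[V_n]\le16\,\mathbb E[S]+C\big(\Phi_x+G\ell(G)\big)+CW\log\big(e+\mathbb E[V_n]/W\big).$$

The last term is at most $\mathbb E[V_n]/2+O(W)$. Hence $\mathbb E[V_n]\lesssim\mathbb E[S]+\Phi_x+G\ell(G)$. Letting $n\to\infty$ and applying Lemma 4 proves (2), and shows that TALE stops almost surely.

For (3), set $B=1$, use $g(x)\le\Phi_x/L$, and take the infimum over $x$. ∎

## Appendix C: Proof of Theorem 3

The upper bound is (3).

For the lower bound, first take $M=1$ and all gaps equal to $1$. Then $G=4$, so $G\operatorname{llog}G\lesssim\Phi$, and Theorem 1 gives $\rho(K,\delta)\gtrsim1$. It remains to prove $\rho(K,\delta)\gtrsim\operatorname{llog}K/L$ for $K$ larger than a universal constant.

**The models.** Take $\lambda=(1,K)$, $\xi=(1/4,0)$ and $n:=\lfloor\log_{16}(K-1)\rfloor$. Assume that $\log(n+1)>11$. For $s\in\{n,\dots,2n\}$, define $\nu^s$ by

$$(\mu_{1,1},\mu_{1,2})=(0,\,2^{-s}),\qquad(\mu_{i,1},\mu_{i,2})=(-1/4,\,-1/2)\quad(i\ge2).$$

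Let $\nu^0$ be the same model with $\mu_{1,2}=0$. All these models satisfy the bias constraints, and $\sqrt{K-1}/4\le4^s\le K-1$.

**The benchmark.** All gaps of $\nu^s$ equal $1/2+2^{-s}$. For $x=2^{-s-1}$,

$$g(x)=4K4^s,\qquad g(\Delta_i-x)\le4\cdot4^s,\qquad\mathrm{Ent}=0.$$

Thus $\Phi\le12K4^sL$. Moreover, $G\le16K$ and $\operatorname{llog}(16K)\lesssim4^s$, so

$$\Phi+G\operatorname{llog}G\lesssim K4^sL.\tag{14}$$

**The cost of any algorithm.** Fix a $\delta$-correct algorithm. We may assume that it has finite expected cost on each $\nu^s$. Let $Y$ be its total number of pulls at fidelity $2$.

For $i\ge2$, changing $\mu_{i,2}$ to $0$ in $\nu^0$ gives an admissible model in which arms $1$ and $i$ are tied. The change cannot be observed unless arm $i$ is pulled at fidelity $2$. Therefore

$$\mathbb P_{\nu^0}(\text{return }1,\ T_{i,2}=0)\le\delta.$$

If $Y\le(K-1)/10$, then $T_{i,2}=0$ for at least $0.9(K-1)$ arms $i\ge2$. Summing over $i$ gives

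$$\mathbb P_{\nu^0}\big(\text{return }1,\ Y\le(K-1)/10\big)\le\delta/0.9\le1/6.$$

Now halt the algorithm just before $Y$ would exceed $4^s/10$. For this truncated algorithm, $D(\nu^s,\nu^0)\le1/20$. By (4) and Pinsker's inequality, the original algorithm satisfies

$$\mathbb P_{\nu^s}(Y\le4^s/10)\le\delta+\frac16+\frac1{\sqrt{40}}\le\frac58.$$

Let $u:=\max\{1,\max_s4^{-s}\mathbb E_{\nu^s}[Y]\}$. For the original algorithm, $D(\nu^s,\nu^0)\le u/2$. Lemma 1, applied to these $n+1$ models with $h_s=4^s$, gives $u\ge\log(n+1)/11>1$. Hence some $s$ satisfies

$$\mathbb E_{\nu^s}[c]\ge K\,\mathbb E_{\nu^s}[Y]\ge\frac{K4^s\log(n+1)}{11}\gtrsim K4^s\operatorname{llog}K.$$

Dividing by (14) completes the proof. ∎
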